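# Simple Kernels for Multi-Demand Set Covers with Ubiquitous Elements and Large Sets Have Optimal Exponents Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer, Bredereck, Knop, and Luo studied Set Cover with Demands when the budget $k$ is small, every set misses at most $s$ elements, and every element is missed by at most $o$ sets. We determine how far polynomial-time preprocessing can shrink such instances. Suppose that the budget exceeds every demand by at least $c\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the optimal number of bits is $(k/c)\,o\,s^{1+1/c}$, with or without multiplicities. Prices in $\{0,1\}$ change it to $(k/c)\,o\,s^2$, and prices of $b\le k/c$ bits change it to $(k/c)\,o\,s\,(s+b)$. Optimality is up to an arbitrarily small loss in the exponent, for polynomially related parameters, with $c$ either constant or a power of $o$ with exponent below one. The lower bounds cover randomized compression into any problem. Under the same assumption, we also find the optimal exponent for constructive agent bribery in group identification with disqualification quota one.

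---

Boehmer et al. [1] proved that Set Cover with Demands is fixed-parameter tractable for small budgets, large sets, and ubiquitous elements. They replace every set by its complement and every demand $d_i$ by the capacity $k-d_i$, which leads to an equivalent problem:

> **Set Cover with Capacities**
> **Input:** A universe $U=[n]$, integer capacities $c_1,\dots,c_n\ge0$, a covering system $\mathcal F=(F_1,\dots,F_m)$ of subsets of $U$, and an integer $k$.
> **Question:** Can $k$ of the sets be chosen so that no element $i$ lies in more than $c_i$ of them?

We write $s_{\max}$ for the largest size of a set, $o_{\max}$ for the largest number of sets containing one element, and $c_{\min}$ for the smallest positive capacity. Sets containing an element of capacity zero can be deleted. If $c_{\min}\ge o_{\max}$, the problem is then trivial.

Besides their search tree, Boehmer et al. give a greedy argument that settles all instances with more than $k\,s_{\max}o_{\max}$ remaining sets. This yields a kernel of about $k\,s_{\max}^2o_{\max}$ bits. They remark that the argument extends to multiplicities but not to prices. We ask how far this kernel can be improved in each of their three settings.

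A *compression* is a randomized polynomial-time algorithm together with an arbitrary language $\Lambda$. With probability at least $2/3$, the output lies in $\Lambda$ exactly if the input is a yes-instance. Its *size* is a bound on the number of output bits that holds in every run. All our upper bounds are deterministic.

To measure the parameters simultaneously, we let them grow as powers of one number $N$. A *regime* consists of positive integers $\kappa,\sigma,\tau$ and a function $c=c(N)$. This function is either a positive integer constant or $N^\gamma$ for an integer $0<\gamma<\tau$. An instance has *scale* $N$ if
$$c_{\min}\ge c,\qquad k\le cN^\kappa,\qquad s_{\max}\le N^\sigma,\qquad o_{\max}\le N^\tau .$$
The *compression exponent* is the infimum of all $\xi$ such that instances of scale $N$, given with $N$ in unary, have a compression of size $O(N^\xi)$.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. In every regime, the compression exponent of Set Cover with Capacities is*
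$$\kappa+\tau+(1+1/c)\,\sigma ,$$
*where $1/c$ is read as $0$ if $c=N^\gamma$. The upper bound is unconditional, and the lower bound holds even if all capacities equal $c$.*

Under this assumption, the kernel of [1] therefore has the optimal exponent for $c=1$. Moreover, no parameter can be traded for another. For fixed $c$, size $O(k^x s_{\max}^y o_{\max}^z)$ with $x,y,z\ge0$ requires $x\ge1$, $y\ge1+1/c$, and $z\ge1$. To see this, make one of $\kappa,\sigma,\tau$ much larger than the other two.

The closest lower bounds that we know concern capacity one. Under the same assumption, Dell and van Melkebeek [7] exclude size $O(n^{2-\varepsilon})$ for Independent Set on $n$ vertices. Dell and Marx [6] exclude size $O(k^{d-\varepsilon})$ for packing sets of fixed size $d\ge3$, with no bound on $o_{\max}$. For deterministic compressions, the assumption behind such bounds was recently weakened to $\mathrm{NP}\ne\mathrm{coNP}$ [17]. Larger capacities are known to allow faster algorithms [11], but we are not aware of earlier tight compression bounds in terms of the capacities.

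We prepare the proof with three lemmas. The first gives the kernel. It uses the standard method of sampling with alteration, and the same factor $s^{1/c}$ appears in the rounding algorithm of Bansal et al. [4].

**Lemma 1.** *Let $s\ge s_{\max}$, $o\ge o_{\max}$, and $c\le o$ be positive integers. If all capacities are at least $c$ and $m\ge 11\,(k/c)\,o\,s^{1/c}$, then there is a solution.*

*Proof.* Sample each set independently with probability $p=c/(2\mathrm e\,o\,s^{1/c})\le1$. Discard a sampled set if one of its elements lies in at least $c$ other sampled sets. Given that a set is sampled, it is discarded with probability at most
$$s\binom oc p^c\le s\,(\mathrm e\,op/c)^c=2^{-c}\le \tfrac12 .$$
The surviving sets contain every element at most $c$ times, and their expected number is at least $pm/2\ge k$. ∎

The second lemma is the source of all our lower bounds. It says that a table cannot be compressed if the entry that matters is specified by the satisfiability of some formulas. Harnik and Naor [13] used a hidden index in this way to obtain hash functions from compression and one-way functions. The route through statistical zero knowledge is due to Drucker [8]; see also Dell [5]. Conditioning on a prefix is the usual argument for one-way communication [15].

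Regard each string in $\{0,1\}^\lambda$ as a 3-CNF formula, with malformed strings being unsatisfiable. Let $M$ be a power of two and let $B\ge1$.

- A *table* is a vector $y\in\{0,\dots,2^B-1\}^M$.
- An *address* is a pair $(u,a)$ with $u\in[M]$ and $1\le a<2^B$. We write it as a string $x$ of $w=\log_2 M+B$ bits.
- A tuple $\Phi=(\phi_{i,\nu})_{i\in[w],\,\nu\in\{0,1\}}$ of formulas of length $\lambda$ *hides* $x$ if $\phi_{i,\nu}$ is satisfiable exactly when $\nu=x_i$.

**Lemma 2.** *Let $M$ and $B$ be polynomially bounded in $\lambda$. Suppose that a randomized polynomial-time algorithm $R$ and a language $\Lambda$ satisfy the following for all large $\lambda$.*

1. *For all $\Phi$ and $y$, the output $R(\Phi,y)$ has at most $MB/100$ bits.*
2. *If $\Phi$ hides $(u,a)$, then for every $y$, with probability at least $2/3$, we have $R(\Phi,y)\in\Lambda$ exactly if $y_u\ge a$.*

*Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

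*Proof.* We use one published result. In the promise problem Entropy Difference, we are given two circuits whose outputs on uniform inputs have Shannon entropies differing by at least one. The question is whether the first entropy is the larger one. This problem is in SZK [12], hence in AM [3], and so it has nondeterministic circuits of polynomial size.

*An entropy gap.* Let $Y$ be a uniformly random table, let $Y_{u,j}$ be the $j$-th most significant bit of $Y_u$, and let $Z=R(\Phi,Y)$. For an address $x=(u,a)$, write $a$ in binary as $\pi\,1\,0^{B-j}$ with $\pi\in\{0,1\}^{j-1}$. Define
$$h_x(\Phi)=H\big(Y_{u,j}\mid Z,\ Y_{u,<j}=\pi\big)\in[0,1].$$
Given that $Y_u$ starts with $\pi$, we have $Y_u\ge a$ exactly if $Y_{u,j}=1$. If $\Phi$ hides $x$, then $Z$ predicts this bit with error at most $1/3$. Fano's inequality gives
$$h_x(\Phi)\le0.92\quad\text{whenever $\Phi$ hides $x$.}\tag{1}$$

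Now let $\Phi$ be arbitrary, and choose $u$, then $j$, then $\pi$ uniformly. Condition 1 implies $H(Z)\le MB/50$. By the chain rule and subadditivity,
$$\mathbb E_x\,h_x(\Phi)=\frac1{MB}\sum_u H(Y_u\mid Z)\ge\frac{H(Y)-H(Z)}{MB}\ge0.98.\tag{2}$$

*Isolating one formula.* Let $D$ be any nonempty set of unsatisfiable strings of length $\lambda$, and put $\eta=1/(20w)$. We construct a small nondeterministic circuit that accepts at least an $\eta/2$ fraction of $D$ and no satisfiable string.

By (2), some address $x$ has $\mathbb E\,h_x(\Phi)\ge0.98$ when all entries of $\Phi$ are drawn independently and uniformly from $D$. Let $E(z_1,\dots,z_i)$ denote this expectation when $\phi_{l,x_l}$ is replaced by $z_l$ for all $l\le i$.

Start with the empty sequence. Append a satisfiable string as long as this is possible while decreasing $E$ by at most $\eta$. The value stays at least $0.93$, so by (1) the process stops before length $w$. Let $\vec z$ be the final sequence and let $\theta=E(\vec z)$.

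Every satisfiable $z$ now has $E(\vec z,z)<\theta-\eta$. On the other hand, $E(\vec z,z)$ is at most one and has average $\theta$ over $z\in D$. Hence at least an $\eta/2$ fraction of $D$ satisfies $E(\vec z,z)\ge\theta-\eta/2$. Call these strings *good*.

*Recognizing good strings.* Sample $O(\lambda/\eta^2)$ fillings of the remaining entries of $\Phi$ from $D$, taking their number to be a power of two. By Hoeffding's inequality and a union bound, we can fix the sample so that, for all $z\in\{0,1\}^\lambda$, the sample average of $h_x$ is within $\eta/8$ of $E(\vec z,z)$.

This average equals $H(V\mid W)$ for the following pair. Choose a uniform index $J$ of a filling and a uniform table $Y$ with $Y_{u,<j}=\pi$. Run $R$ on the resulting $\Phi$ and $Y$ to obtain $Z$, and set $V=Y_{u,j}$ and $W=(J,Z)$. Given polynomial advice, a circuit sampling $(V,W)$ is computable from $z$.

Let $r=16/\eta$. We compare two distributions. The first consists of $r$ independent copies of $(V,W)$. The second consists of $r$ independent copies of $W$ and $\lfloor r(\theta-3\eta/4)\rfloor$ fresh random bits. The first entropy minus the second is at least $2$ for good $z$ and at most $-1$ for satisfiable $z$. The circuit for Entropy Difference thus gives the circuit we wanted.

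Finally, start with $D$ being all unsatisfiable strings of length $\lambda$, and repeatedly remove the accepted ones. After $O(\lambda/\eta)$ rounds, none is left. The disjunction of the circuits recognizes unsatisfiability. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to the claim. ∎

The third lemma simulates Boolean logic with elements that all have the same, possibly large, capacity. A *selection* gives every set a nonnegative integer multiplicity so that no capacity is exceeded.

**Lemma 3.** *Let $c\ge1$, let $\Psi$ be a 3-CNF formula, and let $v_1,\dots,v_p$ be variables of $\Psi$, called outputs, with multipliers $\mu_1,\dots,\mu_p\in[c]$. In polynomial time, one can construct a covering system with all capacities equal to $c$, with $s_{\max}\le4$ and $o_{\max}\le3$, and with the following properties.*

1. *The sets are partitioned into $g=O((|\Psi|+p)\log 2c)$ groups, and the sets of each group share an element. Call a selection* full *if it has total multiplicity $c$ in every group.*
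2. *Each output has its own sets $X_i$ and $\bar X_i$. In every full selection, these sets have multiplicities $\mu_iv_i$ and $c-\mu_iv_i$, for all $i$, for some satisfying assignment of $\Psi$. Every satisfying assignment is realized in this way.*

*Proof.* We first express $\Psi$ by equations $x=y$, $x+y=z$, and $z=c$ over variables in $\{0,\dots,c\}$.

For $\mu\in[c]$, doubling and adding expresses $z=\mu x$ by $O(\log 2c)$ equations, with no intermediate value exceeding $z$. The equations $z=cx$ and $z=c$ force $x=1$, so the constant $1$ is available. A Boolean variable and its negation are given by $v+v'=1$.

Each clause can be expressed, with auxiliary variables, by constantly many constraints stating that exactly one of three literals is true [16]. Each such constraint takes two additions. We also introduce a variable equal to $\mu_iv_i$ for each output.

Give every occurrence of a variable its own copy, and link the copies by a chain of equalities. Every variable now occurs in at most three equations. Writing $\bar x=c-x$, each equation has the form
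$$\ell_1+\dots+\ell_j=c\qquad(j\le3),$$
where the $\ell_i$ are terms $x$ or $\bar x$ for distinct variables.

For every variable $x$, create a group of two sets representing $x$ and $\bar x$. For every equation, create an element lying in the sets of $\ell_1,\dots,\ell_j$. Also create a group $W_1,\dots,W_j$, and let $W_i$ share a new element with the set of $\bar\ell_i$. Lastly, give each group a common element.

In a full selection, the multiplicities of $x$ and $\bar x$ add up to $c$. The element of an equation gives $\sum_i\ell_i\le c$. The multiplicity of $W_i$ is at most $\ell_i$, which gives $\sum_i\ell_i\ge c$. Conversely, a solution of the equations becomes a full selection when each $W_i$ is taken $\ell_i$ times. ∎

*Proof of Theorem 1.* For the upper bound, delete the elements of capacity zero and the sets containing them. By Lemma 1, we either answer yes or have $O(N^{\kappa+\tau+\sigma/c})$ sets. Remove unused elements and truncate capacities at $k$. Each set, with the capacities of its elements, takes $O(N^\sigma\log N)$ bits. If $c=N^\gamma$, then $N^{\sigma/c}=O(1)$.

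For the lower bound, let $K$, $P$, and $T\ge2$ be powers of two, and let $d\le c$ be a constant. We choose them at the end, and they and $c$ will be polynomially bounded in $\lambda$. We apply Lemma 2 with $B=1$ and $M=KPT^{d+1}$. The table entries are indexed by
$$u=(h,i,j,i_1,\dots,i_d)\in[K]\times[T]\times[P]\times[T]^d .$$
Given $\Phi$ and $y$, we build an instance that has a solution exactly if $y_u=1$, provided that $\Phi$ hides $(u,1)$. Every element has capacity $c$. For now, we allow multiplicities.

*Selectors.* For every $h\in[K]$, there is a *unit* consisting of $d+1$ *selectors*. A selector is a collection of sets, called *options*, divided into $T$ *blocks*. Options are named by bit strings, and each selector has a *quota*.

- The *row selector* has an option $(i,j)$ in block $i$ for all $i\in[T]$ and $j\in[P]$. Its quota is $1$.
- Each of the $d$ *column selectors* has one option per block. Their quotas are $c-d+1,1,\dots,1$.

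The quotas of a unit are positive and add up to $c+1$. The index $u$ *activates* the selectors of unit $h$ and *addresses* their options $(i,j),i_1,\dots,i_d$.

*Control sets.* Let $\Psi$ have variables for an address $x$ and for $w$ assignments. It states that, for each $l$, the $l$-th assignment satisfies $\phi_{l,x_l}$. If $\Phi$ hides an address, then $\Psi$ is satisfiable, and $x$ equals that address in every satisfying assignment.

For each selector $\Sigma$, the formula also computes the following outputs from $x$. Their multiplier is the quota of $\Sigma$.

- The output $v_\Sigma$ says that $\Sigma$ is active.
- The output $v_{\Sigma,l,\nu}$ says that $\Sigma$ is active and that bit $l$ of the name of its addressed option is $\nu$.

Apply Lemma 3 and call the resulting sets *control sets*. Each check of an assignment has size polynomial in $\lambda$, and each output depends on $O(\log\lambda)$ address bits through a circuit of that size. Thus there is an absolute constant $C$ such that, for large $\lambda$,
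$$g\le(K+B)\,\lambda^C.\tag{3}$$

*Further elements.* We add three kinds of elements.

- **Gates.** For every selector $\Sigma$, block, position $l$, and bit $\nu$, one element lies in $\bar X_{\Sigma,l,\nu}$ and in those options of the block whose name has $\nu$ at position $l$.
- **Guards.** Every selector $\Sigma$ receives a *blank* set, which forms an additional block and shares a new element with $X_\Sigma$. For every choice of $\min\{c+1,T+1\}$ blocks of $\Sigma$, one guard element lies in all sets of these blocks.
- **Table elements.** For every $(h,i,i_1,\dots,i_d)$, one element lies in the column options $i_1,\dots,i_d$ of unit $h$. It also lies in each row option $(i,j)$ of that unit with $y_{(h,i,j,i_1,\dots,i_d)}=0$.

Set $k=c\,(g+K(d+1))$.

*Correctness.* Suppose that $\Phi$ hides $(u,1)$. A selection takes at most $c$ sets from each control group. It also takes at most $c$ sets from each selector, including the blank, because any $c+1$ of them share a guard. A selection of size $k$ attains all these bounds. In particular, it is full on the control sets.

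Let $r_\Sigma$ be the quota of $\Sigma$ if $\Sigma$ is active, and zero otherwise. The gates exclude all options that are not addressed, and they allow an addressed option at most $r_\Sigma$ times. The blank can be taken at most $c-r_\Sigma$ times. Hence every addressed option is taken exactly $r_\Sigma$ times, and every blank exactly $c-r_\Sigma$ times.

Conversely, these multiplicities together with a full selection of control sets have total $k$. They respect all capacities except possibly those of table elements. A table element is used more than $c$ times exactly if it lies in all $d+1$ addressed options, and such an element exists exactly if $y_u=0$.

To remove multiplicities, replace every set other than the row options by $c$ copies. Give each set a private element, so that all sets are distinct. The selection just described then uses each set at most once. In the other direction, adding up the multiplicities of copies turns any solution into a selection of the previous instance. The final instance therefore has answer $y_u$, whether or not multiplicities are allowed.

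*Parameters.* Let $\xi$ be the exponent in the theorem, and suppose that there is a compression of size $O(N^{\xi-\varepsilon})$ for some $\varepsilon>0$. Fix a rational $\delta\in(0,1)$ with $\delta\xi<\varepsilon$. Let $d=c$ if $c$ is constant, and let $d=\lceil2\sigma/\delta\rceil$ otherwise. Put $N=\lambda^{\lceil(C+1)/\delta\rceil}$, let $L$ be the largest power of $2^d$ not exceeding $N^{1-\delta}$, and set
$$K=L^\kappa,\qquad P=L^\tau,\qquad T=L^{\sigma/d}.$$

For large $\lambda$, inequality (3) gives $k\le cN^\kappa$. There are two cases for the guards.

- If $c$ is constant, every set has at most $T^c=T^d$ guards, and every element occurs in $O(P)$ sets.
- If $c=N^\gamma$, then $T\le N^{\delta/2}\le c$ and $d\le c$. Each selector has a single guard, and every element occurs in $O(T(P+c))=O(N^{\tau-\delta/2})$ sets.

In both cases, every set has $O(T^d+\log N)$ elements. Thus the instance has scale $N$ for all $\Phi$ and $y$.

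Since $M\ge L^\xi=\Omega(N^{(1-\delta)\xi})$, the compressed instance has at most $M/100$ bits for large $\lambda$. Lemma 2 yields $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

Complementing the sets transfers the result to the covering problem.

**Corollary 1.** *Theorem 1 holds for Set Cover with Demands, under the same assumption. Here $s_{\max}$ is replaced by the largest number of elements missing from a set, $o_{\max}$ by the largest number of sets missing an element, and $c_{\min}$ by the smallest positive value of $k-d_i$. The lower bound holds even if all demands equal $k-c$.*

### Allowing Multiplicities

In the first variant from [1], a set may be chosen repeatedly, and the multiplicities must add up to $k$. Capacities above $o_{\max}$ are now meaningful, so we also admit regimes with $\gamma\ge\tau$.

For the regimes considered so far, Lemma 1 still applies, and the proof of Theorem 1 has already treated multiplicities. Suppose now that $c\ge o=N^\tau$. After capacity-zero elements are dealt with, every set can be taken $\lfloor c/o\rfloor\ge c/(2o)$ times. Hence instances with at least $2ko/c$ sets are yes-instances, which gives the upper bound.

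For the lower bound, we omit the $c$ copies from the construction. Every element then occurs in $O(TP)$ sets, and the condition $\gamma<\tau$ is not needed.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Set Cover with Capacities and Multiplicities has the compression exponent from Theorem 1 in every regime, including those with $\gamma\ge\tau$. The same holds for demands, with the parameters from Corollary 1.*

### Allowing Prices

The second variant from [1] behaves differently.

> **Set Cover with Capacities and Prices**
> **Input:** An instance of Set Cover with Capacities, a nonnegative integer price for each set, and an integer $t$.
> **Question:** Is there a solution of total price at most $t$?

We show that the number of sets can still be bounded. However, a single price bit cancels the improvement from $s_{\max}^2$ to $s_{\max}^{1+1/c}$, and long prices add a further term. The closest earlier work that we know is by Jansen, Roy, and Włodarczyk [14]. Their kernel lower bounds for large weights concern solutions whose weight must *equal* a target. Here the price is only bounded from above.

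**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Fix a regime as in Theorem 1 and an integer $0\le\beta\le\max\{\kappa,\sigma\}$. For prices of at most $N^\beta$ bits, the compression exponent of Set Cover with Capacities and Prices is*
$$\kappa+\tau+\sigma+\max\{\sigma,\beta\}.$$
*In particular, it is $\kappa+\tau+2\sigma$ for prices in $\{0,1\}$. The upper bound is unconditional, and the lower bound holds even if all capacities equal $c$.*

*Proof.* Let $s=N^\sigma$ and $o=N^\tau$. Delete the sets containing an element of capacity zero, and keep only the $k+\lfloor kso/c\rfloor$ cheapest remaining sets.

Suppose that a solution uses a discarded set. Its other $k-1$ sets exhaust the capacity of at most $ks/c$ elements of positive capacity. These elements lie in at most $kso/c$ sets. Hence some kept set is unused and avoids all of them, and it can replace the discarded set at no higher price. Repeating this shows that the reduction is correct.

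There remain $O(N^{\kappa+\sigma+\tau})$ sets, each described by $O(N^\sigma\log N+N^\beta)$ bits. Truncating $t$ at the sum of the remaining prices gives the upper bound.

For the lower bound, we modify the construction from Theorem 1 in two ways. In both, we omit the blanks and guards, and we choose the parameters as before with $d=1$, so that $T=L^\sigma$. Sets then have size $O(T+\log N)$, and elements occur in $O(P+c)$ sets.

*Prices in $\{0,1\}$.* Control sets cost $0$ and options cost $1$. Set $k=cg+c+1$ and $t=c+1$.

A solution has at least $cg$ control sets, so it is full on them and contains exactly $c+1$ options. The gates allow only the addressed row option, once, and the addressed column option, $c$ times. As before, these fit together exactly if $y_u=1$. The instance has scale $N$, and the table has $M=KPT^2=L^{\kappa+\tau+2\sigma}$ bits. Lemma 2 gives the claim for $\beta\le\sigma$.

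*Long prices.* Let $\sigma<\beta\le\kappa$. We use only row selectors and no table elements. The table has one entry of $B=L^\beta\le K$ bits for each of the $M=KPT$ options.

Add the bits of the number $a$ in the address as outputs with multiplier $1$. Inequality (3) still holds. The set $X$ of the bit with value $2^l$ costs $2^l$, and all other control sets are free. Each option $u$ costs $2^{B+1}-y_u$. Set $k=cg+1$ and $t=2^{B+1}$.

Every option costs more than $t/2$. A solution therefore consists of one option and a full selection of control sets. If $\Phi$ hides $(u,a)$, the gates allow exactly the option $u$. The total price is $2^{B+1}-y_u+a$, which is at most $t$ exactly if $y_u\ge a$.

For large $\lambda$, the instance has scale $N$, and its prices have at most $B+2\le N^\beta$ bits. Since $MB=L^{\kappa+\tau+\sigma+\beta}$, Lemma 2 completes the proof. ∎

Complementation again transfers the theorem to demands. The last construction also applies when set sizes and occurrences are constant.

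**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For some constant degree bound, Weighted Independent Set on $n$-vertex graphs with $O(n)$-bit weights has no compression of size $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Use the construction for long prices with $c=P=1$, $T=2$, and $B=K$. Its intersection graph has bounded degree and $n=O(K\lambda^C)$ vertices.

Let $W=M2^B$. Give each control set weight $W$ minus its price, and give each option $u$ weight $y_u$. An independent set with fewer than $g$ control sets weighs less than $gW$. The heaviest one with $g$ control sets weighs $gW-a+y_u$. Thus weight $gW$ can be reached exactly if $y_u\ge a$.

For $K=\Theta(\lambda^{\lceil3C/\varepsilon\rceil})$, we have $n^{2-\varepsilon}=o(K^2)$, while $MB=2K^2$. Lemma 2 applies. ∎

We do not determine the exponent for $\beta>\max\{\kappa,\sigma\}$. Applying the weight reduction used in [10] to the kept sets gives a polynomial kernel for arbitrary prices, but its size does not match our lower bound.

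## Application: Compressing Bribery in Group Identification

In group identification, every agent in a set $A$ either qualifies or disqualifies each agent. Let $Q^+(a)$ be the set of agents qualifying $a$. Under the consent rule $f^{(q,1)}$, an agent $a$ is socially qualified exactly if $a\in Q^+(a)$ and $|Q^+(a)|\ge q$. The quota $q$ is called $s$ in [1]. Erdélyi, Reger, and Yang [9] introduced the following problem.

> **Constructive-$f^{(q,1)}$ Agent Bribery**
> **Input:** Agents $A$ with their opinions, a set $A^+\subseteq A$, a quota $q$, and a budget $\ell$.
> **Question:** Can all agents in $A^+$ be made socially qualified by changing the opinions of at most $\ell$ agents?

The problem is W[1]-hard for $q+\ell$ [2]. Let $\Delta\ge1$ bound the number of agents in $A^+$ that any one agent qualifies. Boehmer et al. [1] proved fixed-parameter tractability for $q+\Delta$. We determine the compression exponent for these parameters.

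**Theorem 3.** *Constructive-$f^{(q,1)}$ Agent Bribery has a compression of size $O(q^2\Delta^2\log(2q\Delta))$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, for all positive integers $\kappa,\sigma$ and all $\varepsilon>0$, the instances with $q\le N^\kappa$ and $\Delta\le N^\sigma$ have no compression of size $O(N^{2\kappa+2\sigma-\varepsilon})$.*

*Proof.* For the upper bound, we follow the reduction in [1]. We may assume that bribed agents qualify everybody. Members of $A^+$ who disqualify themselves must be bribed, so we do this first and reject if the budget does not suffice. Let $\ell$ be the remaining budget, truncated at the number of unbribed agents.

Bribing a set $X$ of exactly $\ell$ further agents succeeds if and only if
$$|X\cap Q^+(a)|\le|Q^+(a)|+\ell-q\qquad\text{for all }a\in A^+.\tag{4}$$
We accept if $\ell\ge q$ and reject if a right-hand side is negative. Constraints with $|Q^+(a)|\ge q$ can be dropped. What remains is an instance of Set Cover with Capacities with one set per unbribed agent, where $k,o_{\max}<q$ and $s_{\max}\le\Delta$. Lemma 1 with $c=1$ gives the stated size.

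For the lower bound, use Theorem 1 with $c=1$ and $\tau=\kappa$. Take an instance of scale $N\ge2$ with all capacities equal to one. We may assume that $m\ge k$ and that every element occurs in some set. Put $r=N^\kappa$, $\ell=k$, and $q=k+r$.

Create an agent for every set. For each element $i$, create a team of $r$ new agents, two of which, $a_i$ and $z_i$, belong to $A^+$. If $i$ occurs in $f_i$ sets, the qualifications are as follows.

- The agent $z_i$ is qualified by its whole team.
- The agent $a_i$ is qualified by the agents of the $f_i$ sets containing $i$, and by $r+1-f_i$ members of its team, including itself.

This is possible because $1\le f_i\le r$. There are no other qualifications.

For $z_i$, the right-hand side of (4) is zero, so no team member can be bribed. For $a_i$, it is one. Successful briberies of $\ell$ agents therefore correspond exactly to collections of $k$ pairwise disjoint sets.

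Every team member qualifies at most two agents in $A^+$. Thus $\Delta\le N^\sigma$ and $q\le(2N)^\kappa$. A compression of size $O(N^{2\kappa+2\sigma-\varepsilon})$ would then contradict Theorem 1. ∎
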